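\documentclass[12pt,oneside]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\E}{\mathbb E}
\newcommand{\s}{\sigma}
\newcommand{\e}{\varepsilon}
\newcommand{\Q}{\mathcal Q}
\newcommand{\MI}{\mathsf I}
\newcommand{\one}{\mathbf 1}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill$\square$\vskip.4cm}

\begin{document}

\begin{center}
{\sc\Large The GREM Formula for Spin Glasses\\ whose Covariance Takes Few Values\\}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent
We consider Hamiltonians on $N$ Ising spins with independent centered Gaussian couplings of arbitrary range and order, and with total variance proportional to $N$. If the covariance takes $o(N)$ distinct values, we prove that the pressure is given, up to $o(1)$, by the variational formula of the generalized random energy model (GREM). No tree or block structure is assumed. The parameters of the GREM are read from the law of the covariance of two independent uniform configurations. The condition $o(N)$ is optimal: for each $\e>0$ we construct a model with at most $\e N$ covariance values whose pressure stays away from that of every GREM. The main step combines a polynomial that vanishes on values of the covariance with analytic continuation in the correlation between two copies of the disorder.
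\end{abstract}

\section{Introduction}

The generalized random energy model (GREM) of Derrida \cite{D} is one of the few spin glasses whose pressure has an elementary expression \cite{CCP,BoKu}. Giardin\`a and Starr \cite{GS} derived this expression from two variational bounds, adapting Guerra's interpolation \cite{G} for the upper one and comparing with independent random energy models (REM) for the lower one. They suggested that their analysis might help with non-hierarchical models. In an appendix they proved concentration of the pressure for all thermodynamically stable Hamiltonians with independent Gaussian couplings. We ask how far the formula itself extends within that class.

The covariance of a GREM has two special features: it is ultrametric, and it takes few values. In this paper we show that the second feature is enough. If the covariance takes $k=o(N)$ values, then the pressure is asymptotically that of a GREM with the same distribution of positive overlaps under the uniform measure. The error is bounded by a power of $k/N$, whatever the values and their spacing. We also show that this is where the formula stops. With $\e N$ values the pressure need not be close to that of any GREM, even if the number of levels and the parameters are chosen freely for each $N$.

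The closest earlier result is due to Bolthausen and Kistler \cite{BK1}. They split the spins into a fixed number of blocks, attach an independent REM to each union of blocks, and prove that the limiting pressure is that of a GREM. Variants are studied in \cite{J,MW}. Their argument uses the blocks to split the energy into finitely many parts, and no such splitting is given in our setting. Our result, like \cite{BK1}, concerns the pressure only; the Gibbs measure of the block models is treated in \cite{BK2}. Finiteness of the set of overlap values also appears in the ultrametricity theorems \cite{AA,P}, where it is a hypothesis on a limiting Gibbs measure with an invariance property.

We work with the Gaussian channel associated with the Hamiltonian, that is, with the model on its Nishimori line \cite{Ni,So}. For general Gaussian processes, maxima and free energies have recently been compared with entropy and information integrals \cite{CR,L,Z}, and optimal constants are obtained in \cite{IM}. The two sides of such comparisons do not coincide in general, and the issue here is to obtain an asymptotic equality. For a single level, Niles-Weed and Zadik \cite{NZ} gave a condition on the overlap distribution under which the channel has an all-or-nothing transition. We make no claim of novelty for the general channel inequalities that we use, although we prove them in the form needed.

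The new step is Proposition \ref{prop:sharp}. It says that, when $k=o(N)$, almost every interaction has its own all-or-nothing transition. Its proof borrows the annihilator polynomial of Delsarte, Goethals and Seidel \cite{DGS}, and the expansion in the correlation of the disorder that Chatterjee used to study chaos \cite{C}.

Section 2 contains the formula for models with few covariance values and its proof. Section 3 contains the example with $\e N$ values. One inequality for the Gaussian channel is proved in the Appendix.

\section{Models with Few Covariance Values}

Let $\Sigma_N=\{-1,+1\}^N$, with uniform probability measure $\mu$. We write $\s\tau$ for the coordinatewise product, $\one$ for the configuration with all spins $+1$, and $\s_X=\prod_{i\in X}\s_i$ for $X\subseteq\{1,\dots,N\}$. We consider the Hamiltonians
\begin{equation}\label{ham}
H_N(\s)=-\sqrt{\frac N2}\,\sum_X\sqrt{w_X}\,g_X\s_X ,\qquad w_X\ge0,\quad \sum_Xw_X=1,
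\end{equation}
where the $g_X$ are independent standard Gaussians. This is the class in the appendix of \cite{GS}, with the variance normalized as for the REM. The covariance is
\[
\E[H_N(\s)H_N(\tau)]=\frac N2R(\s\tau),\qquad R(\s)=\sum_Xw_X\s_X .
\]
We denote by $k$ the number of distinct values of $R$. The quenched pressure is
\[
P_N(\beta)=\frac1N\,\E\ln\sum_{\s}e^{-\beta H_N(\s)} .
\]

Given nonnegative vectors $\boldsymbol a$ and $\boldsymbol\kappa$ of length $n$, each with sum $1$, set
\begin{equation}\label{grem}
\Q(\beta;\boldsymbol a,\boldsymbol\kappa)=\inf_{0<m_1\le\dots\le m_n\le1}\ \sum_{i=1}^n\Big[\frac{\kappa_i}{m_i}\ln2+\frac{\beta^2}4m_ia_i\Big].
\end{equation}
This is the variational expression of \cite{GS}. We call any such function of $\beta$ a \emph{GREM pressure}.

\begin{definition}\label{def}
Let $r_1<\dots<r_n=1$ be the positive values of $R$, and let $r_0=0$. For $1\le i\le n$ define $a_i$ and $\kappa_i$ by
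\[
a_i=r_i-r_{i-1},\qquad 2^{-N(\kappa_1+\dots+\kappa_i)}=\mu(R\ge r_i).
\]
Add a last level with $a_{n+1}=0$ and $\kappa_{n+1}=1-\sum_{i\le n}\kappa_i$. We denote the resulting GREM pressure by $\Q_N(\beta)$.
\end{definition}

When $H_N$ is a GREM, the definition returns its own parameters.

\begin{theorem}\label{main}
For every Hamiltonian (\ref{ham}) and every $\beta>0$,
\begin{equation}\label{mainbound}
|P_N(\beta)-\Q_N(\beta)|\le7\beta^2\Big(\frac{k}{\beta^2N}\Big)^{1/45}.
\end{equation}
Along any sequence of such Hamiltonians with $k=o(N)$,
\begin{equation}\label{uniform}
\sup_{\beta\ge0}\frac{|P_N(\beta)-\Q_N(\beta)|}{1+\beta}\longrightarrow0 .
\end{equation}
\end{theorem}

\begin{remark}\rm
A model of \cite{BK1} with $n$ blocks has $k\le2^n$. For a family of a different kind, take any polynomials $F_1,\dots,F_N$ of degree at most two on $\mathbb F_2^d$. Put $X(x)=\{j:F_j(x)=1\}$ and
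\[
H_N(\s)=-\sqrt{N2^{-d-1}}\sum_{x\in\mathbb F_2^d}g_x\,\s_{X(x)} .
\]
Then $R(\s)$ is the average of $(-1)^{F(x)}$ for the quadratic polynomial $F=\sum_{j:\s_j=-1}F_j$. By Dickson's theorem \cite[Ch.~15]{MS}, it is $0$ or $\pm2^{-j}$ with $0\le j\le d/2$. Hence $k\le d+3$, and the theorem gives the pressure for every choice of the polynomials when $d=o(N)$.
\end{remark}

It is useful to write (\ref{grem}) as an integral. For a function $F$ on $(0,\infty)$ let
\[
\Phi_s[F]=s\int_0^s\frac{F(u)}{u^2}\,du .
\]

\begin{lemma}\label{lem:grem}
For $0\le i\le n$ let $M_i(u)=\ln2\sum_{j\le i}\kappa_j+\frac{u^2}4\sum_{j>i}a_j$, and let $M=\min_iM_i$. Then $\Q(\beta;\boldsymbol a,\boldsymbol\kappa)=\ln2+\Phi_\beta[M]$. In particular, every GREM pressure has a concave derivative.
\end{lemma}
\begin{proof}
Given the $m_i$, put $i(u)=\#\{i:\beta m_i<u\}$. Integrating term by term shows that the sum in (\ref{grem}) equals
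\[
\ln2+\beta\int_0^\beta M_{i(u)}(u)\,u^{-2}\,du\ \ge\ \ln2+\Phi_\beta[M].
\]
The smallest index $i^*(u)$ minimizing $M_i(u)$ is nondecreasing in $u$, because $M_j-M_i$ is nonincreasing for $j>i$. So $i^*(u)=i(u)$ almost everywhere on $(0,\beta)$ for some $0\le m_1\le\dots\le m_n\le1$. Here $m_i=0$ can occur only if $\kappa_1=\dots=\kappa_i=0$, and such an $m_i$ can be approximated by positive values. This proves the identity. An integration by parts gives $\Q'(\beta)=\int_0^\beta M'(u)u^{-1}du$, and $M'(u)/u=\frac12\sum_{j>i^*(u)}a_j$ is nonincreasing.
\end{proof}

\subsection{The Gaussian channel}

Let $v_\s=(\sqrt{w_X}\,\s_X)_X$. These are unit vectors with $v_\s\cdot v_\tau=R(\s\tau)$. Put $s=\beta\sqrt{N/2}$, $h_0=0$, and $h_i=-\ln\mu(R\ge r_i)$ for $i\ge1$. Define
\[
f(s)=\E\ln\int e^{s\,g\cdot v_\tau}\mu(d\tau),\qquad A_0(u)=\min_{0\le i\le n}\Big[h_i+\frac{u^2}2(1-r_i)\Big].
\]
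By Lemma \ref{lem:grem} and a change of variable,
\begin{equation}\label{rescale}
P_N(\beta)-\Q_N(\beta)=N^{-1}\big(f(s)-\Phi_s[A_0]\big).
\end{equation}

Now let $\s$ have law $\mu$, and let $Y_u=uv_\s+g$ with $g$ independent of $\s$. Define
\[
\lambda_X(u)=\E\big[\E[\s_X|Y_u]^2\big],\qquad q(u)=\sum_Xw_X\lambda_X(u),
\]
\[
\delta(u)=\sum_Xw_X\lambda_X(u)\big(1-\lambda_X(u)\big),\qquad \bar\delta=\frac1s\int_0^s\delta(u)\,du .
\]
Thus $\delta(u)$ is small when most products $\s_X$ are either nearly determined by $Y_u$ or nearly unpredictable from it.

We write $\MI$ for mutual information and use the following result of Guo, Shamai and Verd\'u \cite{GSV}. Let $z(\s)$ be a vector, let $S$ be a random variable, and let $g$ be a standard Gaussian vector independent of $(\s,S)$. Then $t\mapsto\MI(\s;\sqrt t\,z+g\,|\,S)$ is concave and vanishes at $0$, and
\begin{equation}\label{immse}
\frac d{dt}\MI(\s;\sqrt t\,z+g\,|\,S)=\frac12\,\E\big|z-\E[z\,|\sqrt t\,z+g,\,S]\big|^2 .
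\end{equation}
In particular $q$ is nondecreasing, and
\begin{equation}\label{I}
I(u):=\MI(\s;Y_u)=\int_0^ur\,(1-q(r))\,dr .
\end{equation}

Two further functions connect $I$ with $A_0$. For a random variable $W$ defined jointly with $\s$, let $\lambda^W_X=\E[\E[\s_X|W]^2]$. Set
\[
A(u)=-\ln\int e^{-u^2(1-R)/2}\,d\mu,\qquad
B(u)=\inf_W\Big[\MI(\s;W)+\frac{u^2}2\sum_Xw_X(1-\lambda_X^W)\Big].
\]

\begin{lemma}\label{lem:IAB}
We have $I\le A\le B$, and $0\le\Phi_s[A_0]-\Phi_s[A]\le s\sqrt k$.
\end{lemma}
\begin{proof}
The inequality $I\le A$ is proved in the Appendix. By the Gibbs variational principle,
\begin{equation}\label{Avar}
A(u)=\min_\pi\Big[\mathrm{KL}(\pi\,|\,\mu\otimes\mu)+\frac{u^2}2\int(1-R(\s\tau))\,d\pi\Big],
\end{equation}
where $\pi$ ranges over probability measures on $\Sigma_N^2$ and $\mathrm{KL}$ is relative entropy. Given $W$, let $\tau$ be a conditionally independent copy of $\s$. Then $\MI(\s;\tau)\le\MI(\s;W)$ and $\E R(\s\tau)=\sum_Xw_X\lambda_X^W$. Using the law of $(\s,\tau)$ in (\ref{Avar}) gives $A\le B$.

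Restricting the integral that defines $A$ to $\{R\ge r_i\}$ gives $A(u)\le h_i+u^2(1-r_i)/2$ for $i\ge1$. For $i=0$ this follows from Jensen's inequality, since $\int R\,d\mu=w_\emptyset\ge0$. Thus $A\le A_0$. Each of the $k$ values of $R$ contributes at most $e^{-A_0(u)}$ to the same integral, so $A\ge A_0-\ln k$. As $0\le A\le A_0\le u^2/2$, we obtain
\[
\Phi_s[A_0-A]\le s\int_0^\infty\min\{1/2,\,u^{-2}\ln k\}\,du=s\sqrt{2\ln k}\le s\sqrt k .
\]
\end{proof}

\subsection{Upper bound}

\begin{proposition}\label{prop:upper}
We have $f(s)\le\Phi_s[B]\le\Phi_s[I]+\frac52s^2\bar\delta^{1/3}$.
\end{proposition}
\begin{proof}
For the first inequality only, sample $\s$ from the Gibbs measure proportional to $e^{s\,g\cdot v_\s}$. For each $\tau$, the joint law of $(g,\s)$ is invariant under the gauge transformation $g_X\mapsto\tau_Xg_X$, $\s\mapsto\s\tau$. Hence $\s$ is uniform and $\E[g_X|\s]=x_X\s_X$ for some constants $x_X$.

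A probability measure with mean $m$ has relative entropy at least $|m|^2/2$ with respect to the standard Gaussian. Therefore
\begin{equation}\label{fx}
f(s)=s\,\E[g\cdot v_\s]-\MI(g;\s)\le\sum_X\Big(s\sqrt{w_X}\,x_X-\frac{x_X^2}2\Big).
\end{equation}
Any $W$ in the definition of $B$ can be realized conditionally independently of $g$ given $\s$. Then $\E[g_X|W]=x_X\E[\s_X|W]$, and the same entropy bound gives
\[
\MI(\s;W)\ge\MI(g;W)\ge\frac12\sum_Xx_X^2\lambda^W_X .
\]
It follows that $B(u)\ge\frac12\sum_X\min\{x_X^2,u^2w_X\}$. Now
\[
\frac s2\int_0^s\min\{x^2u^{-2},w\}\,du=
\begin{cases}s\sqrt w\,|x|-x^2/2&\text{if }|x|\le s\sqrt w,\\ s^2w/2&\text{otherwise.}\end{cases}
\]
In both cases this is at least $s\sqrt w\,x-x^2/2$. Comparison with (\ref{fx}) yields $f(s)\le\Phi_s[B]$.

For the second inequality fix $u>0$ and $0<\e\le1$, and abbreviate $\lambda_X=\lambda_X(u)$, $\delta=\delta(u)$. We observe with high precision the products that $Y_u$ already predicts well:
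\[
W=\frac u{\sqrt\e}\big(\sqrt{w_X\lambda_X}\,\s_X\big)_X+g',
\]
where $g'$ is a new independent standard Gaussian vector. By (\ref{immse}) and concavity,
\begin{equation}\label{W1}
\MI(\s;W|Y_u)\le\frac{u^2\delta}{2\e},
\end{equation}
and also
\[
\frac{u^2}{2\e}\sum_Xw_X\lambda_X(1-\lambda_X^W)\le\MI(\s;W)\le I(u)+\MI(\s;W|Y_u)\le\frac{u^2}2+\frac{u^2\delta}{2\e}.
\]
The last display implies
\begin{equation}\label{W2}
\sum_Xw_X(1-\lambda^W_X)\le1-q(u)+\e+\delta .
\end{equation}
Let $u'=u\sqrt{1+\e}$. Concavity in $u^2$, the chain rule and (\ref{W1}) give
\begin{align}
\MI(\s;Y_u|W)&\ge\e^{-1}\big[\MI(\s;Y_{u'},W)-\MI(\s;Y_u,W)\big]\nonumber\\
&\ge\e^{-1}\Big[I(u')-I(u)-\frac{u^2\delta}{2\e}\Big]\ge\frac{u^2}2\Big[1-q(u')-\frac\delta{\e^2}\Big].\label{W3}
\end{align}
Since $\MI(\s;W)=I(u)+\MI(\s;W|Y_u)-\MI(\s;Y_u|W)$, the estimates (\ref{W1})--(\ref{W3}) show that
\[
B(u)\le I(u)+\frac{u^2}2\Big[\frac{3\delta(u)}{\e^2}+\e+q((1+\e)u)-q(u)\Big].
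\]
Because $0\le q\le1$, we have $\int_0^s[q((1+\e)u)-q(u)]\,du\le\e s$. Hence $\Phi_s[B]-\Phi_s[I]\le\frac{s^2}2(3\bar\delta\e^{-2}+2\e)$. Take $\e=\bar\delta^{1/3}$, or let $\e\downarrow0$ if $\bar\delta=0$.
\end{proof}

\subsection{Lower bound}

For the lower bound we interpolate in the strength of a planted signal. The zero temperature form of this interpolation is the area identity used in \cite{Z}.

\begin{proposition}\label{prop:lower}
We have $f(s)\ge\Phi_s[I]-s^2\bar\delta^{1/2}$.
\end{proposition}
\begin{proof}
For $0\le u\le s$ let $\Psi(u)=\E\ln\int e^{s\,Y_u\cdot v_\tau}\mu(d\tau)$. Then $\Psi(0)=f(s)$, and Bayes' formula gives $\Psi(s)=s^2-I(s)$. The derivative is $\Psi'(u)=s\sum_Xw_X\E[\s_X\langle\tau_X\rangle]$, where the Gibbs average $\langle\tau_X\rangle$ is a function of $Y_u$ with values in $[-1,1]$. We condition on $Y_u$ and use $\sqrt\lambda\le\lambda+\sqrt{\lambda(1-\lambda)}$ to get
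\[
\Psi'(u)\le s\sum_Xw_X\sqrt{\lambda_X(u)}\le s\big(q(u)+\sqrt{\delta(u)}\big).
\]
Integration gives $f(s)\ge s\int_0^s(1-q(u))\,du-I(s)-s^2\bar\delta^{1/2}$. By (\ref{I}) and an integration by parts, the first two terms add up to $\Phi_s[I]$.
\end{proof}

The last two propositions hold for every Hamiltonian (\ref{ham}). The number of covariance values controls their error terms.

\begin{proposition}\label{prop:sharp}
We have $\bar\delta\le28\,(k/s^2)^{1/15}$.
\end{proposition}

We postpone the proof to the next subsection and first deduce Theorem \ref{main}.

\medskip
\begin{proof}
By Lemma \ref{lem:IAB} and Propositions \ref{prop:upper} and \ref{prop:lower}, both $f(s)$ and $\Phi_s[A]$ lie between $\Phi_s[I]-s^2\bar\delta^{1/2}$ and $\Phi_s[I]+\frac52s^2\bar\delta^{1/3}$. For $k\le s^2$, Proposition \ref{prop:sharp} then gives
\[
|f(s)-\Phi_s[A_0]|\le\tfrac72s^2\bar\delta^{1/3}+s\sqrt k\le12\,s^2(k/s^2)^{1/45}.
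\]
For $k>s^2$ the final bound is trivial, since $f(s)$ and $\Phi_s[A_0]$ belong to $[0,s^2/2]$. With (\ref{rescale}) this proves (\ref{mainbound}).

If $k=o(N)$, then (\ref{mainbound}) gives uniform convergence on bounded intervals. Moreover, $P_N(\beta)/\beta$ and $\Q_N(\beta)/\beta$ are each within $(\ln2)/\beta$ of their limits as $\beta\to\infty$. For $P_N$, compare the partition function with its largest term. For $\Q_N$, use Lemma \ref{lem:grem} and $0\le M\le\ln2$. This proves (\ref{uniform}).
\end{proof}

\begin{remark}\rm
We have not optimized the exponent $1/45$, but it cannot be raised above $1/2$. Take $w_{\{j\}}=1/n$ for $j\le n$, so that $k=n+1$ and $f(s)\le s\sqrt{2n/\pi}$. Hoeffding's inequality gives $h_i\ge nr_i^2/2$, so $A_0(u)\ge\frac12\min_{0\le r\le1}[nr^2+u^2(1-r)]$. For $s^2\ge2n$ this yields $\Phi_s[A_0]\ge\frac23s\sqrt{2n}-\frac n2$, and therefore
\[
\Q_N(\beta)-P_N(\beta)\ge\frac\beta{10}\sqrt{\frac nN}-\frac n{2N}.
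\]
\end{remark}

\subsection{All-or-nothing behavior of the interactions}

We prove Proposition \ref{prop:sharp} through three lemmas. Fix $u>0$ and $0<\e<1$, and put
\[
x=q((1-\e)u)-2\e .
\]
Let $\omega_g$ be the probability measure on $\Sigma_N$ proportional to $\exp[u(uv_\one+g)\cdot v_\tau]$. It is the posterior measure when the signal is $\one$. Let $m_X(g)$ be the mean of $\tau_X$ under $\omega_g$. By gauge invariance, $m_X(g)$ has the law of $\s_X\E[\s_X|Y_u]$. This gives Nishimori's identity
\begin{equation}\label{nish}
\E[m_X]=\E[m_X^2]=\lambda_X(u)\qquad\text{for all }X\subseteq\{1,\dots,N\}.
\end{equation}

For $0\le\rho\le1$ let $g^\rho=\rho g+\sqrt{1-\rho^2}\,g'$, where $g'$ is an independent copy of $g$. Sample $(\tau,\tau')$ from $\omega_g\otimes\omega_{g^\rho}$, and let $\nu_\rho$ be the law of $\tau\tau'$, averaged over $g$ and $g'$. Its Fourier coefficients are
\begin{equation}\label{fourier}
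\int\s_X\,d\nu_\rho=\E[m_X(g)m_X(g^\rho)] .
\end{equation}
By (\ref{nish}), at the two ends of the interval we have
\begin{equation}\label{ends}
\nu_1=\E[\omega_g],\qquad\int R\,d\nu_0=\sum_Xw_X\lambda_X(u)^2=q(u)-\delta(u).
\end{equation}
We will show that the event $\{R\le x\}$ is exponentially unlikely for $\rho$ near $1$, and then carry this information to $\rho=0$. In the first two lemmas we may assume that this event is nonempty.

We use Gaussian concentration in the following form \cite{Le}: a $\Lambda$-Lipschitz function $L$ of a standard Gaussian vector satisfies $\E e^{\theta(L-\E L)}\le e^{\theta^2\Lambda^2/2}$. If in addition $L\le0$ and $\E L\le-b$ with $0<b\le\Lambda^2$, then the choice $\theta=b/\Lambda^2$ gives
\begin{equation}\label{conc}
\E e^L\le\E e^{\theta L}\le e^{-b^2/(2\Lambda^2)} .
\end{equation}

\begin{lemma}\label{lem:one}
We have $\nu_1(R\le x)\le e^{-\e^4u^2/8}$.
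\end{lemma}
\begin{proof}
Let $\ell_r(y)=\ln\int e^{r\,y\cdot v_\tau-r^2/2}\mu(d\tau)$. This is the logarithm of the density of $Y_r$ with respect to the standard Gaussian, and it is gauge invariant. By (\ref{I}),
\[
D(r):=\E\,\ell_r(Y_r)=\frac{r^2}2-I(r)=\int_0^rt\,q(t)\,dt .
\]
Nonnegativity of relative entropy gives $\E\,\ell_u(Y_r)\le D(r)$. With $r=(1-\e)u$, it follows that
\begin{align*}
\E\ln\int e^{-\e u^2R}\,d\omega_g&=\E\,\ell_u(rv_\one+g)-\E\,\ell_u(uv_\one+g)\\
&\le D(r)-D(u)\le-\e u^2\big(q(r)-\e\big).
\end{align*}
By Markov's inequality, $L=\ln\omega_g(R\le x)$ therefore satisfies $\E L\le-\e^2u^2$. It is the difference of the logarithms of two partition functions, each $u$-Lipschitz in $g$. Apply (\ref{conc}) with $\Lambda=2u$.
\end{proof}

\begin{lemma}\label{lem:near}
For $1-\e^4/16\le\rho\le1$ we have $\nu_\rho(R\le x)\le\exp(-2^{-13}\e^8u^2)$.
\end{lemma}
\begin{proof}
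Let $L_\rho=\ln(\omega_g\otimes\omega_{g^\rho})(R(\tau\tau')\le x)$. Jensen's inequality and Lemma \ref{lem:one} give $\E L_1\le-\e^4u^2/8$. The two normalizing partition functions have laws that do not depend on $\rho$. Gaussian integration by parts in the remaining term gives
\[
\frac d{d\rho}\E L_\rho=u^2\sum_Xw_X\,\E\,\mathrm{Cov}(\tau_X,\tau'_X),
\]
where the covariance is under $\omega_g\otimes\omega_{g^\rho}$ conditioned on $R(\tau\tau')\le x$. The derivative is at most $u^2$ in absolute value. Hence $\E L_\rho\le-\e^4u^2/16$ in the stated range. Since $L_\rho$ is $4u$-Lipschitz in $(g,g')$, the claim follows from (\ref{conc}).
\end{proof}

\begin{lemma}\label{lem:zero}
We have $\nu_0(R\le x-\e)\le(2/\e)^k\exp(-2^{-19}\e^{12}u^2)$.
\end{lemma}
\begin{proof}
Put $\Gamma=(2/\e)^k$ and
\[
F(\s)=\prod_{r>x}\frac{r-R(\s)}\e=\sum_X\widehat F(X)\,\s_X ,
\]
where the product is over the distinct values $r$ of $R$ that exceed $x$. The sum of the absolute values of the Fourier coefficients is a submultiplicative norm, and $R$ has norm $1$. Thus $\sum_X|\widehat F(X)|\le\Gamma$. Also $F$ vanishes where $R>x$ and is positive elsewhere, and
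\begin{equation}\label{sandwich}
1_{\{R\le x-\e\}}\le F\le\Gamma\,1_{\{R\le x\}} .
\end{equation}

Expanding $m_X$ in Hermite polynomials, we can write the right side of (\ref{fourier}) as $\sum_{j\ge0}c_{X,j}\rho^j$, with $c_{X,j}\ge0$ and $\sum_jc_{X,j}=\E[m_X^2]\le1$. The function
\[
\psi(z)=\sum_X\widehat F(X)\sum_{j\ge0}c_{X,j}z^j
\]
is therefore analytic in the unit disc, continuous on its closure, and bounded by $\Gamma$. For $0\le\rho\le1$ we have $\psi(\rho)=\int F\,d\nu_\rho$. Let $\eta=\e^4/16$. By (\ref{sandwich}) and Lemma \ref{lem:near}, $|\psi|\le\Gamma\exp(-2^{-13}\e^8u^2)$ on the slit $[1-\eta,1]$.

The function $\ln|\psi|$ is subharmonic. The maximum principle in the slit disc gives
\[
|\psi(0)|\le\Gamma\exp(-2^{-13}\e^8u^2\,\theta),
\]
where $\theta$ is the harmonic measure of the slit seen from $0$. To compute $\theta$, let $d=\eta/(2-\eta)$ and $\zeta=(1-z)/(1+z)$. The map $z\mapsto\sqrt{\zeta^2-d^2}$ sends the slit disc conformally onto the right half-plane. It sends the two sides of the slit to $[-id,id]$, and $0$ to $\sqrt{1-d^2}$. Hence
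\[
\theta=\frac2\pi\arcsin d\ge\frac\eta\pi\ge2^{-6}\e^4 .
\]
Finally, $\nu_0(R\le x-\e)\le\psi(0)$ by (\ref{sandwich}).
\end{proof}

We can now prove Proposition \ref{prop:sharp}.

\medskip
\begin{proof}
Since $R\ge-1$ and $x\le1$, we have $\int R\,d\nu_0\ge x-\e-2\nu_0(R\le x-\e)$. By (\ref{ends}) and Lemma \ref{lem:zero},
\begin{equation}\label{pointwise}
\delta(u)\le q(u)-q((1-\e)u)+3\e+2(2/\e)^k\exp(-2^{-19}\e^{12}u^2).
\end{equation}
Take $\e=4(k/s^2)^{1/15}$. We may assume $\e<1$, as otherwise the proposition is trivial. For $u\ge\e s$ we have $2^{-19}\e^{12}u^2\ge2^{11}k/\e$, while $(2/\e)^k\le e^{k/\e}$. So the last term in (\ref{pointwise}) is at most $2\e$. For $u<\e s$ we use $\delta(u)\le1$. Also $\int_0^s[q(u)-q((1-\e)u)]\,du\le\e s$, and the integrand is nonnegative. Adding these contributions gives $\bar\delta\le7\e$.
\end{proof}

\section{A Model with $\e N$ Covariance Values}

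In this section we show that $o(N)$ cannot be replaced by a small multiple of $N$, even if Definition \ref{def} is replaced by any other choice of parameters.

\begin{theorem}\label{example}
For every $\e>0$ there are constants $c>0$ and $\beta_0<\infty$ and a sequence of Hamiltonians (\ref{ham}) such that, for all large $N$, we have $k\le\e N$ and
\[
\sup_{0\le\beta\le\beta_0}|P_N(\beta)-\Q(\beta)|\ge c\qquad\text{for every GREM pressure }\Q .
\]
\end{theorem}

The example has two levels, and the leaves carry random entropies. These make the Parisi parameters of the two levels meet as the temperature is lowered, which destroys the concavity found in Lemma \ref{lem:grem}. The bounds below use the usual fractional moment and large deviation methods for the GREM; compare \cite{GS,DD}.

\subsection{Set-up and basics}

Let $K=\lfloor N\min\{\e/2,1/3\}\rfloor$. Split the first $3K$ spins into blocks $\alpha,\alpha',\tau\in\Sigma_K$. For a constant $a>0$ chosen below, let
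\[
U(\s)=\sqrt{aK}\,g(\alpha)+\sum_{i=1}^K\tau_i\,g_i(\alpha,\alpha'),
\]
where all the $g(\alpha)$ and $g_i(\alpha,\alpha')$ are independent standard Gaussians. The covariance of $U(\s)$ and $U(\tilde\s)$ is
\[
1_{\{\alpha=\tilde\alpha\}}\Big(aK+1_{\{\alpha'=\tilde\alpha'\}}\sum_i\tau_i\tilde\tau_i\Big).
\]
It takes at most $K+3$ values. Since $1_{\{\alpha=\tilde\alpha\}}=\prod_i(1+\alpha_i\tilde\alpha_i)/2$, it is a function of $\s\tilde\s$ with nonnegative Fourier coefficients. Thus $H_N=-U/\gamma_N$, with $\gamma_N=\sqrt{2(a+1)K/N}$, has the law of a Hamiltonian (\ref{ham}).

Let $\varphi_b(x)=b^{-1}\ln(2\cosh bx)$. Summing over $\tau$ and the free spins gives
\begin{equation}\label{Pp}
P_N(\gamma_Nb)=\Big(1-\frac{3K}N\Big)\ln2+\frac KN\,p_K(b),\qquad p_K(b)=\frac1K\E\ln Z,
\end{equation}
where
\[
Z=\sum_\alpha e^{b\sqrt{aK}g(\alpha)}Z_\alpha,\qquad Z_\alpha=\sum_{\alpha'}\exp\Big[b\sum_{i=1}^K\varphi_b(g_i(\alpha,\alpha'))\Big].
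\]

For a standard Gaussian $g$ and $y,b>0$, define the smooth functions
\[
\chi(y,b)=\ln\E e^{y\varphi_b(g)},\qquad S(y,b)=y\,\partial_y\chi-\chi .
\]
We have $\partial_yS=y\,\partial_y^2\chi>0$, and $S$ increases from $0$ to $\infty$ with $y$. For $\kappa>0$ let $y(b,\kappa)$ be the solution of $S(y,b)=\kappa$, and put
\[
e(b,\kappa)=\partial_y\chi=\frac{\kappa+\chi}y\qquad\text{at }y=y(b,\kappa).
\]
These functions are smooth, and $\partial_\kappa e=1/y(b,\kappa)$.

We also have $\partial_bS=y^2\,\mathrm{Cov}(\varphi_b,\partial_b\varphi_b)$, computed under the Gaussian law tilted by $e^{y\varphi_b}$. The functions $\varphi_b$ and $\partial_b\varphi_b$ are even, with derivatives $\tanh bx$ and $x/\cosh^2bx$. Both increase strictly with $|x|$, so $\partial_bS>0$. Hence $y(b):=y(b,\ln2)$ satisfies
\begin{equation}\label{yprime}
y'(b)<0 .
\end{equation}
Fix $b_*$ so large that $y_*:=y(b_*)<b_*$, and choose $a=2(\ln2)/y_*^2$. Finally, for $0\le z<\ln2$, set
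\[
G(b,z)=b\Big[\sqrt{2a(\ln2-z)}+e(b,\ln2+z)\Big].
\]

\subsection{Upper bound}

\begin{lemma}\label{lem:exup}
If $b\le b_*$ is close enough to $b_*$, then $p_K(b)\le G(b,0)$ for all $K$.
\end{lemma}
\begin{proof}
By (\ref{yprime}), the numbers $m_1=y_*/b$ and $m_2=y(b)/b$ satisfy $0<m_1\le m_2\le1$. Jensen's inequality and the subadditivity of $t\mapsto t^{m}$ for $m\le1$ give
\[
\E\ln Z\le\frac1{m_1}\ln\E Z^{m_1}\le K\Big[\frac{\ln2}{m_1}+\frac{m_1b^2a}2\Big]+\frac1{m_2}\ln\E Z_\alpha^{m_2},
\]
and $\ln\E Z_\alpha^{m_2}\le K[\ln2+\chi(y(b),b)]$. With our choice of $a$, the resulting bound is $KG(b,0)$.
\end{proof}

\subsection{Lower bound}

\begin{lemma}\label{lem:exlow}
For $b>0$ and $0\le z<\ln2$ we have $\liminf_{K\to\infty}p_K(b)\ge G(b,z)$.
\end{lemma}
\begin{proof}
By continuity we may take $z>0$. Keep the $\lceil e^{zK}\rceil$ indices $\alpha$ with the largest $g(\alpha)$. By the Gaussian tail estimate and Chebyshev's inequality for a binomial variable, the smallest retained value of $K^{-1}\sqrt{aK}\,g(\alpha)$ tends in probability to $\sqrt{2a(\ln2-z)}$.

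The retained indices carry $2^K\lceil e^{zK}\rceil$ independent averages $K^{-1}\sum_i\varphi_b(g_i(\alpha,\alpha'))$. The Cram\'er rate function of such an average is strictly increasing above its mean, and equals $\kappa$ at $e(b,\kappa)$. So the largest of them tends in probability to $e(b,\ln2+z)$.

Keeping the corresponding term of $Z$, we find $K^{-1}\ln Z\ge G(b,z)-o(1)$ with probability tending to one. By Gaussian concentration, $K^{-1}\ln Z-p_K(b)\to0$ in probability, and the lemma follows.
\end{proof}

We finish with the proof of Theorem \ref{example}.

\medskip
\begin{proof}
For $h>0$ consider the third difference
\[
\Delta_hp=p(b_*+h)-3p(b_*)+3p(b_*-h)-p(b_*-2h).
\]
Since $G$ is smooth, $\Delta_hG(\cdot,0)=O(h^3)$. On the other hand,
\[
\partial_zG(b,0)=b\Big[\frac1{y(b)}-\frac1{y_*}\Big].
\]
By (\ref{yprime}), this is at least a positive multiple of $h$ at $b=b_*+h$, for small $h$. Taking $z$ to be a small multiple of $h$, we obtain $G(b_*+h,z)\ge G(b_*+h,0)+c_1h^2$ with $c_1>0$ independent of $h$.

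Apply Lemma \ref{lem:exlow} at $b_*+h$ with this $z$, and at $b_*-h$ with $z=0$. Apply Lemma \ref{lem:exup} at $b_*$ and $b_*-2h$. For a fixed small $h$ the result is
\[
\liminf_{K\to\infty}\Delta_hp_K\ge c_1h^2-O(h^3)>0 .
\]
Every GREM pressure $\Q$ has a concave derivative, so its third differences are nonpositive. By (\ref{Pp}), at one of the four points $\beta=\gamma_N(b_*+jh)$ with $-2\le j\le1$, we must have
\[
|P_N(\beta)-\Q(\beta)|\ge\frac K{8N}\,\Delta_hp_K .
\]
These points stay bounded and $K/N$ has a positive limit, which proves the theorem.
\end{proof}

\appendix
\section{Proof of Lemma \ref{lem:IAB}: the inequality $I\le A$}

The pairwise bound of Kolchinsky and Tracey \cite{KT} gives $I(u)\le A(\sqrt2\,u)$, which is not precise enough for our purpose. We follow an entropic transport cost along the posterior process, in the manner of Eldan's stochastic localization \cite{El}.

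For a strictly positive probability vector $p$ on $\Sigma_N$ and $t\ge0$, let
\[
T(p,t)=\min_\pi\Big[\mathrm{KL}(\pi\,|\,p\otimes p)+\frac t2\int(1-R(\s\tau))\,d\pi\Big],
\]
where both marginals of $\pi$ are required to be $p$. The product coupling shows that $0\le T(p,t)\le t$. The minimizer in (\ref{Avar}) has uniform marginals, so $T(\mu,u^2)=A(u)$.

The functional is strictly convex in $\pi$, and its minimizer is unique, strictly positive and symmetric. By the implicit function theorem it depends smoothly on $(p,t)$. The Lagrange equations give $\pi(\s,\tau)=b(\s)b(\tau)e^{tR(\s\tau)/2}$, which is a positive semidefinite kernel. Hence $\Pi(\s,\tau)=\pi(\s,\tau)/p(\s)$ is a self-adjoint Markov operator on $L^2(p)$ with $0\le\Pi\le1$. Write $\langle\cdot,\cdot\rangle$ for the scalar product of $L^2(p)$, and put $\phi_X(\s)=\s_X-\int\tau_X\,p(d\tau)$. Then
\begin{equation}\label{Tt}
\partial_tT=\frac12\int(1-R(\s\tau))\,d\pi=\frac12\sum_Xw_X\langle\phi_X,(1-\Pi)\phi_X\rangle .
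\end{equation}

Let $\phi$ have mean zero under $p$, and let $\xi=(1+\Pi)^{-1}\phi$. For small $z$, the measure $\pi(\s,\tau)[1+z\xi(\s)+z\xi(\tau)]$ has both marginals equal to $p(1+z\phi)$. As a trial coupling it gives an upper bound on $T(p(1+z\phi),t)$, with equality at $z=0$. Comparing second derivatives, we find
\begin{align}
\frac{d^2}{dz^2}T(p(1+z\phi),t)\Big|_{z=0}&\le\int(\xi(\s)+\xi(\tau))^2\,d\pi-2\langle\phi,\phi\rangle\nonumber\\
&=-2\langle\phi,\Pi(1+\Pi)^{-1}\phi\rangle\le-\langle\phi,\Pi\phi\rangle .\label{Tpp}
\end{align}

Now observe $tv_\s+\mathcal B_t$, where $\mathcal B$ is a standard Brownian motion independent of $\s$. Let $p_t$ be the law of $\s$ given the observation up to time $t$. It is distributed as the posterior given $Y_{\sqrt t}$. It is strictly positive and satisfies the filtering equation
\[
dp_t(\tau)=p_t(\tau)\sum_X\sqrt{w_X}\,\phi_X(\tau)\,d\widetilde{\mathcal B}_{X,t},
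\]
where $\phi_X$ is computed from $p_t$ and $\widetilde{\mathcal B}$ is the innovation Brownian motion. Put $V_t=\sum_Xw_X\langle\phi_X,\phi_X\rangle$, so that $0\le V_t\le1$ and $\E V_t=1-q(\sqrt t)$.

By It\^o's formula, (\ref{Tt}) and (\ref{Tpp}), the drift of $T(p_t,u^2-t)$ is at most $-V_t/2$. Thus $T(p_t,u^2-t)+\frac12\int_0^tV_r\,dr$ is a bounded local supermartingale on $[0,u^2]$, and hence a supermartingale. Comparing its expectations at the two ends gives
\[
I(u)=\frac12\int_0^{u^2}\big(1-q(\sqrt t)\big)\,dt\le T(\mu,u^2)=A(u).
\]

\end{document}
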